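# A short derivation of the average entanglement entropy at fixed particle number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hackl, Kieburg, Rigol, and Vidmar found the average entanglement entropy of a Haar-random state of $N=nV$ fermions in $V$ modes through constant order in $V$, for fixed filling $0<n<1$ and subsystem fraction $0<f\le\frac12$. We give a short proof of their formula with error $O(V^{-1/2})$. Up to an exponentially small error, the entropy is the mean of a Lipschitz function of the logarithms of two dimensions, so Stirling's formula can be inserted directly. The constant term then comes from a variance, and the $\sqrt V$ term from a telescoping sum. One further estimate gives the double-scaling form of the result, uniformly for $f$, $n$, and $1-n$ bounded away from zero. We also derive the exact finite-size averages, for general and for fermionic Gaussian states with fixed particle number, from one Vandermonde determinant.

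## I. INTRODUCTION

Random pure states are the standard benchmark for entanglement in highly excited many-body eigenstates. For a pure state $|\psi\rangle$ of a system divided into parts $A$ and $B$, the quantity of interest is

$$S_A=-\operatorname{Tr}(\hat\rho_A\ln\hat\rho_A),\qquad \hat\rho_A=\operatorname{Tr}_B|\psi\rangle\langle\psi| .\tag{1}$$

Its average over all states is given by Page's formula [2], proved in Refs. [3–5]. If the particle number is conserved, the average should be taken within one particle-number sector.

### A. Typical entanglement at fixed particle number

Consider $N=nV$ fermions in $V$ modes, of which $V_A=fV$ belong to $A$. Let $h(n)=-n\ln n-(1-n)\ln(1-n)$. Our main goal is to prove the following result of Bianchi, Hackl, Kieburg, Rigol, and Vidmar [1], who state it with error $o(1)$.

**Theorem.** *Fix $0<f\le\frac12$ and $0<n<1$, and let $V\to\infty$ with $fV$ and $nV$ integers. The average of $S_A$ over Haar-random $N$-particle states is*

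$$\begin{aligned}\langle S_A\rangle_N={}&fV\,h(n)-\sqrt{\frac{n(1-n)}{2\pi}}\,\Big|\ln\frac{1-n}{n}\Big|\,\delta_{f,\frac12}\sqrt V\\&+\frac{f+\ln(1-f)}2-\frac12\,\delta_{f,\frac12}\,\delta_{n,\frac12}+O(V^{-1/2}).\end{aligned}\tag{2}$$

The case $f>\frac12$ follows from $S_A=S_B$.

The volume term appears in Refs. [6,7]. Vidmar and Rigol [6] also found the $\sqrt V$ term as a bound, and the constant $[f+\ln(1-f)]/2$ in a mean-field calculation. Huang [8] treated fillings near $\frac12$. Murthy and Srednicki [9] traced a similar $\sqrt V$ term to energy fluctuations.

The derivation in Ref. [1] starts from an exact sum over the particle number in $A$, due to Bianchi and Donà [10]. It locates the point where the dimensions of the two subsystems cross, splits the sum there, and expands the pieces by contour integrals and saddle points. Yauk *et al.* [11] and Bianchi, Donà, and Muiño [12] give more compact derivations, which also cover general local Hilbert spaces. They replace the sum by an integral and apply Laplace's method to an integrand with a kink.

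### B. Approach and outline

We keep together the two nonsmooth terms that Refs. [1,11,12] expand separately. Their sum is a smooth function of $\ln(d_A/d_B)$ with slope between $0$ and $1$. An error in the logarithm of a dimension therefore costs at most its mean absolute value, on either side of the crossing point.

As a result, the proof of Eq. (2) needs no crossing point, no saddle-point integral, and no passage from a sum to an integral. The one remaining sum is done by de Moivre's classical identity for the mean absolute deviation [13,14].

Section II proves Eq. (2) and then treats its double-scaling and weighted versions. Section III derives the exact formula of Ref. [1] for Gaussian states with fixed particle number. Appendix A proves the integration formula used in both sections, so neither Page's formula nor the sum of Ref. [10] is assumed. Appendix B contains the double-scaling estimate.

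## II. GENERAL PURE STATES

### A. Statistical ensemble of states

Let $V_B=V-V_A$. The $N$-particle space is $\bigoplus_k\mathcal H_A^{(k)}\otimes\mathcal H_B^{(N-k)}$, where $k$ counts the particles in $A$. The dimensions and the relative weight of block $k$ are

$$d_A=\binom{V_A}{k},\quad d_B=\binom{V_B}{N-k},\quad d_N=\binom VN,\quad \varrho_k=\frac{d_Ad_B}{d_N}.\tag{3}$$

Sums over $k$ run over the nonempty blocks.

A Haar-random state is $g/\|g\|$, where $g$ has independent standard complex Gaussian entries. The squared norm $T=\|g\|^2$ is gamma distributed and independent of the state. It satisfies $\mathbb E\,T=d_N$ and $\mathbb E\,T\ln T=d_N\Psi(d_N+1)$, where $\Psi=\Gamma'/\Gamma$.

Arrange block $k$ of $g$ as a $d_A\times d_B$ matrix $G_k$, and put $W_k=G_kG_k^\dagger$. Then $\hat\rho_A=\bigoplus_kW_k/T$, so

$$TS_A=T\ln T-\sum_k\operatorname{Tr}W_k\ln W_k .$$

With $p=\min(d_A,d_B)$ and $q=\max(d_A,d_B)$, Appendix A gives

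$$\mathbb E\operatorname{Tr}W_k\ln W_k=pq\,\Psi(q+1)+\tfrac12p(p-1).\tag{4}$$

Taking expectations and dividing by $d_N$, we recover the sum of Ref. [10],

$$\langle S_A\rangle_N=\Psi(d_N+1)-\sum_k\varrho_k\Big[\Psi(q+1)+\frac{p-1}{2q}\Big].\tag{5}$$

### B. Average entanglement entropy

We assume $f\le\frac12$ and $f,n,1-n\ge\epsilon>0$. The symbol $O$ denotes an upper bound whose constant depends only on $\epsilon$, unless stated otherwise. We write $t_+=\max(t,0)$ and

$$v=n(1-n),\quad \lambda=h'(n)=\ln\frac{1-n}n,\quad \sigma^2=f(1-f)vV,\quad \mu=(1-2f)V h(n).$$

#### 1. Reduction to a Lipschitz function

Define

$$\Phi(t)=t_++\tfrac12e^{-|t|}.\tag{6}$$

This function has $0<\Phi'<1$ and $\Phi''(t)=\frac12e^{-|t|}$. With $L=\ln(d_A/d_B)$, it satisfies

$$\ln q+\frac p{2q}=\ln d_B+\Phi(L).$$

Insert $\Psi(q+1)=\ln q+\frac1{2q}+O(q^{-2})$ in Eq. (5). Since $\varrho_k/q^2\le1/d_N$, we obtain

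$$\langle S_A\rangle_N=\ln d_N-\mathbb E\ln d_B-\mathbb E\,\Phi(L)+O(V/d_N).\tag{7}$$

The error is exponentially small. Here $\mathbb E$ averages over $k$ with the hypergeometric weights $\varrho_k$. The centered variable $X=k-fN$ obeys

$$\mathbb EX=0,\qquad \mathbb EX^2=\frac{V}{V-1}\,\sigma^2,\qquad \mathbb P(|X|\ge t)\le2e^{-2t^2/V}.\tag{8}$$

The last bound is Hoeffding's inequality for sampling without replacement [15]. It implies $\mathbb E|X|^3=O(V^{3/2})$.

#### 2. Inserting Stirling's formula

For every integer $Mn+x$ between $0$ and $M$,

$$\begin{gathered}\ln\binom{M}{Mn+x}=Mh(n)+\lambda x-\frac{x^2}{2vM}-\frac12\ln(2\pi vM)+R_M(x),\\ R_M(x)=O\Big(\frac{1+|x|}M+\frac{|x|^3}{M^2}\Big).\end{gathered}\tag{9}$$

For $|x|\le\epsilon M/2$, this is the Taylor expansion of Stirling's approximation $Mh(y)-\frac12\ln[2\pi My(1-y)]+O(1/M)$, with $y=n+x/M$. For larger $|x|$, every other term in the first line is $O(M)=O(|x|^3/M^2)$, so the bound holds trivially.

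The dimensions $d_N$, $d_A$, and $d_B$ correspond to $(M,x)=(V,0)$, $(V_A,X)$, and $(V_B,-X)$. By Eq. (8), each remainder has mean absolute value $O(V^{-1/2})$. Hence

$$\ln d_N-\mathbb E\ln d_B=fVh(n)+\frac12\ln(1-f)+\frac{\mathbb EX^2}{2vV_B}+O(V^{-1/2}).$$

The variance term is $f/2+O(1/V)$, so Eq. (7) becomes

$$\langle S_A\rangle_N=fVh(n)+\frac{f+\ln(1-f)}2-\mathbb E\,\Phi(L)+O(V^{-1/2}).\tag{10}$$

The same substitution gives

$$L=2\lambda X-\mu+\frac12\ln\frac{1-f}f-(1-2f)\frac{X^2}{2\sigma^2}+R_{V_A}(X)-R_{V_B}(-X),\tag{11}$$

and, with $x=k-fN$,

$$\varrho_k=\frac{e^{-x^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}\;e^{R_{V_A}(x)+R_{V_B}(-x)-R_V(0)}.\tag{12}$$

It remains to evaluate $\mathbb E\,\Phi(L)$.

#### 3. Unequal subsystems

Suppose that $1-2f\ge V^{-1/2}\ln^2V$, which holds eventually for any fixed $f<\frac12$. If $|X|\le\sqrt V\ln V$, Eq. (11) gives $L=-\mu+O(\sqrt V\ln V)\le-\mu/2$ for large $V$. Otherwise we use $\Phi(L)\le V$. Therefore

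$$0\le\mathbb E\,\Phi(L)\le e^{-\mu/2}+2Ve^{-2\ln^2V},\tag{13}$$

which decays faster than any power of $V$. This proves Eq. (2) for $f<\frac12$.

#### 4. Equal subsystems

At $f=\frac12$, only $2\lambda X$ and the remainders survive in Eq. (11). Since $\Phi$ is Lipschitz and $\mathbb EX=0$,

$$\mathbb E\,\Phi(L)=2|\lambda|\,\mathbb EX_++\tfrac12\mathbb E\,e^{-2|\lambda X|}+O(V^{-1/2}).\tag{14}$$

If $n=\frac12$, then $\lambda=0$ and the right side is $\frac12+O(V^{-1/2})$, as required.

Now fix $n\ne\frac12$. Equation (12) gives $\varrho_k=O(V^{-1/2})$ for $|x|\le\sqrt V$, and $e^{-2|\lambda x|}\le e^{-2|\lambda|\sqrt V}$ for all other $x$. Summing a geometric series shows that the second term of Eq. (14) is $O(V^{-1/2})$, with a constant depending on $n$.

The first term telescopes, as in de Moivre's identity [13,14]. Put $t_k=k(V_B-N+k)\varrho_k/V$. Equation (3) gives $t_{k+1}=(V_A-k)(N-k)\varrho_k/V$, and so

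$$t_k-t_{k+1}=(k-fN)\varrho_k .$$

Sum this over $k\ge k_0=\lceil fN\rceil$ and apply Eq. (12) with $0\le x<1$:

$$\mathbb EX_+=t_{k_0}=[\sigma^2+O(1)]\,\varrho_{k_0}=\frac{\sigma}{\sqrt{2\pi}}+O(V^{-1/2}).\tag{15}$$

Since $2\sigma=\sqrt{vV}$, we find $\mathbb E\,\Phi(L)=|\lambda|\sqrt{vV/2\pi}+O(V^{-1/2})$. Together with Eq. (10), this completes the proof of Eq. (2). ∎

### C. Resolving the critical regimes

The Kronecker deltas in Eq. (2) are limits of one function. Let $Z$ be a standard normal variable and put $\tau=|\lambda|\sqrt{vV}$. In Appendix B we deduce from Eqs. (10)–(12) that, *uniformly for $\epsilon\le f\le\frac12$ and $\epsilon\le n\le1-\epsilon$,*

$$\langle S_A\rangle_N=fVh(n)+\frac{f+\ln(1-f)}2-\mathbb E\,\Phi(\tau Z-\mu)+O\Big(\frac{\ln^5V}{\sqrt V}\Big).\tag{16}$$

For $\tau=0$ the expectation is $\frac12e^{-\mu}$. For $\tau>0$, completing the square gives

$$\begin{aligned}\mathbb E\,\Phi(\tau Z-\mu)={}&\frac{\tau}{\sqrt{2\pi}}e^{-\mu^2/2\tau^2}-\frac\mu2\operatorname{erfc}\frac{\mu}{\sqrt2\,\tau}\\&+\frac{e^{\tau^2/2}}4\sum_\pm e^{\pm\mu}\operatorname{erfc}\frac{\tau^2\pm\mu}{\sqrt2\,\tau}.\end{aligned}\tag{17}$$

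The first line resolves the $\sqrt V$ term in the window $1-2f=O(V^{-1/2})$.

The second line equals $\frac12\mathbb E\,e^{-|\tau Z-\mu|}$, which is continuous in $(\mu,\tau)$ and vanishes as $\mu+\tau\to\infty$. It therefore matters only when $1-2f=O(1/V)$ and $1-2n=O(V^{-1/2})$. In that line we may replace $\mu$ by $(1-2f)V\ln2$ and $\tau$ by $|1-2n|\sqrt V$, at a cost $o(1)$. This gives the full double-scaling formula in Appendix A of Ref. [1].

### D. Weighted average

Fix $0<f\le\frac12$ and $0<\bar n<1$. Let $N$ be binomially distributed with $V$ trials and mean $\bar nV$. Fillings outside a fixed neighborhood of $\bar n$ have exponentially small probability, and $S_A\le V$, so we may average Eq. (16).

Since $h''=-1/v$, Taylor expansion turns the volume term into $fVh(\bar n)-f/2+o(1)$. The term containing $\Phi$ is negligible for $f<\frac12$. At $f=\frac12$ it equals $\tau/\sqrt{2\pi}+\frac12\mathbb E\,e^{-\tau|Z|}$, and there are two cases.

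(i) If $\bar n\ne\frac12$, then $\tau\to\infty$, and $\tau/\sqrt V$ is a smooth function of $n$ near $\bar n$. The average is $\tau(\bar n)/\sqrt{2\pi}+o(1)$.

(ii) If $\bar n=\frac12$, then $\tau$ has bounded second moment and converges in law to $|Z'|$, with $Z'$ an independent standard normal variable. The average tends to $\frac1\pi+\frac12\mathbb E\,e^{-|ZZ'|}$. In polar coordinates,

$$\mathbb E\,e^{-|ZZ'|}=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{(\cos\theta+\sin\theta)^2}=\frac2\pi .$$

We thus recover the weighted average of Ref. [1], found for $\bar n=\frac12$ in Ref. [8]:

$$\langle S_A\rangle_w=fVh(\bar n)-\frac{\tau(\bar n)}{\sqrt{2\pi}}\,\delta_{f,\frac12}+\frac{\ln(1-f)}2-\frac2\pi\,\delta_{f,\frac12}\,\delta_{\bar n,\frac12}+o(1).\tag{18}$$

## III. PURE FERMIONIC GAUSSIAN STATES

### A. Statistical ensemble of states

A random pure Gaussian state with $N$ particles is the Slater determinant formed from the first $N$ columns of a Haar-random unitary $V\times V$ matrix. Split the first $V_A$ rows of this matrix into blocks $Q$ and $Q'$, with $N$ and $V-N$ columns. The correlation matrix of $A$ is $C=QQ^\dagger$, and $1-C=Q'Q'^\dagger$. The entanglement entropy is [16]

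$$S_A=-\operatorname{Tr}C\ln C-\operatorname{Tr}(1-C)\ln(1-C).$$

Its distribution is unchanged under $V_A\to V_B$ (as $S_A=S_B$), under $N\to V-N$ (exchange $Q$ and $Q'$), and under $V_A\leftrightarrow N$ (transpose the unitary matrix). Apart from cases with zero entropy, it therefore suffices to treat $1\le V_A\le N\le V/2$.

### B. Average entanglement entropy

Let $H_j=\sum_{i=1}^j1/i$. For a $p\times q$ block $Q$ with $p\le q\le V-p$, Appendix A gives

$$\mathbb E\operatorname{Tr}QQ^\dagger\ln QQ^\dagger=\frac{pq}V(H_q-H_V)+\frac{V-q}V\sum_{r=1}^{p-1}\frac{p-r}{V-r}.\tag{19}$$

Apply this with $p=V_A$ to both $q=N$ and $q=V-N$. The two prefactors of the sum add up to one. Hence, *for $1\le V_A\le N\le V/2$,*

$$\langle S_A\rangle_{\mathrm G,N}=V_A\big[H_V-nH_N-(1-n)H_{V-N}\big]-\sum_{r=1}^{V_A-1}\frac{V_A-r}{V-r}.\tag{20}$$

The sum equals $V_A-1-V_B[\Psi(V)-\Psi(V_B+1)]$, and $H_j=\Psi(j)+1/j-\Psi(1)$. So Eq. (20) is the exact formula of Ref. [1],

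$$\begin{aligned}\langle S_A\rangle_{\mathrm G,N}={}&1-f(1+V)+V\Psi(V)-V_B\Psi(V_B+1)\\&-fN\Psi(N)-f(V-N)\Psi(V-N).\end{aligned}\tag{21}$$

For fixed $0<f\le n\le\frac12$, the expansion $z\Psi(z)=z\ln z-\frac12-\frac1{12z}+O(z^{-3})$ yields

$$\langle S_A\rangle_{\mathrm G,N}=\big[fh(n)-f-(1-f)\ln(1-f)\big]V+\frac f{12V}\Big[\frac1{1-f}+\frac1{n(1-n)}\Big]+O(V^{-3}).$$

## IV. SUMMARY AND OUTLOOK

Each subleading term of Eq. (2) has an elementary source.

| Term | Source |
|---|---|
| $\frac12\ln(1-f)$ | prefactor in Stirling's formula |
| $f/2$ | variance of the particle number in $A$ |
| $\sqrt V$ term | mean absolute deviation of that number |
| $-\frac12$ at $f=n=\frac12$ | the value $\Phi(0)=\frac12$ |

Besides Stirling's formula, the proof of Eq. (2) quotes only the hypergeometric facts in Eq. (8) and the classical Wishart eigenvalue density. The Gaussian formula (21) follows from the same determinant as Eq. (4), without the Jacobi polynomials and Christoffel–Darboux formula used in Ref. [1].

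We have not rederived the variance formulas of Ref. [1] or its other Gaussian averages. The reduction to $\Phi$ uses only the block structure of the Hilbert space. It may therefore also shorten the treatment of the larger local spaces in Refs. [11,12], given substitutes for Eqs. (8), (9), and (15).

## APPENDIX A: INTEGRATION FORMULA

Let $1\le p\le q$ and $\Delta(x)=\det[x_j^{\,l}]_{j,l=0}^{p-1}$. We use two classical eigenvalue densities [17, Chap. 3]. Both are proportional to

$$\Delta(x)^2\prod_{j=0}^{p-1}x_j^{q-p}\,\omega(x_j).\tag{A1}$$

**(L)** If $G$ is a $p\times q$ matrix of independent standard complex Gaussians, the eigenvalues of $GG^\dagger$ have $\omega(x)=e^{-x}$ on $(0,\infty)$.

**(J)** If $Q$ is a $p\times q$ block of a Haar unitary of size $V$, and $b=V-p-q\ge0$, the eigenvalues of $QQ^\dagger$ have $\omega(x)=(1-x)^b$ on $(0,1)$.

We compute the moment of real order $s$ and differentiate it. Single-sum formulas for integer moments are known; see Novaes [18] for (J) and von Gersdorff [19] for the fixed-trace form of (L). The determinant below is the standard one behind Selberg-type integrals of Schur functions. It applies directly to real $s$, so no continuation from the integers is needed.

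For $z_0,\dots,z_{p-1}>0$, multilinearity gives

$$I(z):=\int\Delta(x)\prod_jx_j^{z_j-1}\omega(x_j)\,dx_j=\det\Big[\int x^{z_j+l-1}\omega(x)\,dx\Big]_{j,l}.$$

By Euler's gamma and beta integrals, the entries are $\gamma(z_j)P_l(z_j)$. With $(z)_l=z(z+1)\cdots(z+l-1)$,

$$\begin{aligned}&\text{(L)}&\gamma(z)&=\Gamma(z),&P_l(z)&=(z)_l,\\&\text{(J)}&\gamma(z)&=\frac{\Gamma(z)}{\Gamma(z+V-q)},&P_l(z)&=b!\,(z)_l\,(z+l+b+1)_{p-1-l}.\end{aligned}$$

Each $P_l$ is a polynomial of degree less than $p$. Hence $I(z)=c\,\Delta(z)\prod_j\gamma(z_j)$, with $c$ independent of $z$.

When Eq. (A1) is integrated against a symmetric function, one factor $\Delta(x)$ may be replaced by $\pm p!\prod_jx_j^{p-1-j}$. The normalization is thus $\pm p!\,I(z)$ at $z_j=q-j$, which also shows that $c\ne0$. Inserting $x_r^s$ shifts $z_r$ by $s$. For $s>0$ we obtain

$$\mathbb E\sum_rx_r^s=\sum_{r=0}^{p-1}\frac{\gamma(q-r+s)}{\gamma(q-r)}\prod_{j\ne r}\frac{j-r+s}{j-r}.\tag{A2}$$

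Differentiate at $s=1$, and write $a_r=\gamma(q-r+1)/\gamma(q-r)$.

- The term $r=0$ has value $pa_0$ and logarithmic derivative $(\ln\gamma)'(q+1)+H_p-1$.
- For $r\ge1$, the factor with $j=r-1$ is $1-s$. At $s=1$, the factors with $j>r$ telescope to $p-r$, and those with $j<r-1$ telescope to $1/r$. The derivative of this term is $-a_r(p-r)/r$.

Since $p(H_p-1)=\sum_{r=1}^{p-1}(p-r)/r$, these combine into

$$\mathbb E\sum_rx_r\ln x_r=pa_0\,(\ln\gamma)'(q+1)+\sum_{r=1}^{p-1}(p-r)\,\frac{a_0-a_r}r.\tag{A3}$$

In case (L), $a_r=q-r$, which gives Eq. (4). In case (J),

$$a_r=\frac{q-r}{V-r},\qquad \frac{a_0-a_r}r=\frac{V-q}{V(V-r)},\qquad(\ln\gamma)'(q+1)=H_q-H_V,$$

which gives Eq. (19). ∎

## APPENDIX B: UNIFORM ESTIMATE IN THE CRITICAL REGIMES

Put $\ell=\ln V$. By Eq. (10), Eq. (16) follows once we show

$$\mathbb E\,\Phi(L)=\mathbb E\,\Phi(\tau Z-\mu)+O(\ell^5/\sqrt V).$$

If $1-2f\ge\ell^2/\sqrt V$, both expectations decay faster than any power of $V$. For the first this is Eq. (13). The second is at most $\Phi(-\mu/2)+\mathbb E(\tau Z-\mu/2)_+$, where $\tau=O(\sqrt V)$ and $\mu\ge h(n)\ell^2\sqrt V$.

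Assume now that $1-2f<\ell^2/\sqrt V$. Let $u(x)=\Phi(2\lambda x-\mu)$, and let $\phi$ be the centered normal density of variance $\sigma^2$. Then

$$0\le u(x)\le\tfrac12+2|\lambda x|,\qquad|u'|\le2|\lambda|,\qquad\int|u''|=2|\lambda|.\tag{B1}$$

*1. Linearizing $L$.* Equation (11) and the Lipschitz bound give $\mathbb E\,\Phi(L)=\mathbb E\,u(X)+O(\ell^2/\sqrt V)$.

*2. Replacing the weights.* For $|x|\le\ell\sqrt V$ and $M=V_A,V_B$, one more order of the Taylor expansion behind Eq. (9) gives

$$R_M(x)=(1-2n)\Big[\frac{x^3}{6v^2M^2}-\frac{x}{2vM}\Big]+O(\ell^4/V).$$

The bracket is odd in $x$. Its total contribution to $R_{V_A}(x)+R_{V_B}(-x)$ is therefore $O\big((1-2f)\ell^3/\sqrt V\big)$. Equation (12) then gives $\varrho_k=\phi(x)[1+O(\ell^5/V)]$ in this range. Outside it, both sets of weights have negligible tails. Since $\mathbb E\,u(X)=O(\sqrt V)$,

$$\mathbb E\,u(X)=\sum_{x\in\mathbb Z-fN}u(x)\phi(x)+O(\ell^5/\sqrt V).$$

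*3. Summing.* By the trapezoidal rule, this sum differs from $\int u\phi$ by at most

$$\frac18\int|(u\phi)''|\le\frac18\int\big(|u''|\phi+2|u'\phi'|+u|\phi''|\big)=O(1/\sigma),$$

where we used Eq. (B1).

Finally, $\int u\phi=\mathbb E\,\Phi(2|\lambda|\sigma Z-\mu)$, and

$$2|\lambda|\sigma=\tau\sqrt{1-(1-2f)^2}=\tau+O(\ell^4/\sqrt V).$$

The Lipschitz bound lets us replace $2|\lambda|\sigma$ by $\tau$, which proves Eq. (16). ∎
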